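# Time–Approximation Trade-offs for Rectangle Expansion in Decision Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recall of a decision tree can be raised by enlarging the rectangle of a positive leaf while keeping its precision above a threshold $\tau$. Chaubal et al. showed that finding the best enlargement is NP-hard. We study how well it can be approximated on $n$ samples with $d$ features.

For fixed $d$ and $t>0$, we give a deterministic algorithm that runs in $n^{1+t+o(1)}$ time and loses a factor of at most $(1+1/t)^{2d}$ in recall and in precision. If $\tau=1$, it loses no precision.

The exponential dependence on $d$ is necessary unless FPT = W[1]. No $f(d)n^{O(1)}$-time algorithm loses only $2^{o(d)}$ in recall or, when $\tau<1$, in precision, even if it may lose $n^{1-\varepsilon}$ in the other measure. Under the Satisfiability Hypothesis, the exponent $O(t)$ of $n$ with which we obtain a loss of $2^{d/t}$ cannot be reduced to $O(t^{1-\eta})$. Finally, if $\tau<1$ and the threshold must be met exactly, approximation within $n^{1-\varepsilon}$ is NP-hard.

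## KEYWORDS

Decision trees, Maximum box, Approximation algorithms, Parameterized complexity

## 1 INTRODUCTION

A decision tree that is moved to a new domain often misses positive samples lying just outside its positive leaves. Chaubal, Rzepecki, Nicholson, Piao and Sala [6] repair such a tree by enlarging the axis-aligned rectangle of each positive leaf. Their *optimal expansion problem* asks for the enlargement with the most positive samples whose precision is at least $1-\delta$ times the original precision. They prove that it is NP-hard, and turn to near-linear time heuristics with no guarantee on recall.

NP-hardness leaves three questions open:

1. Is approximation possible at the values of $\delta$ used in practice? The proof in [6] concerns exact solutions with $\delta=0$, whereas the experiments use $\delta=0.1$.
2. What can be guaranteed in near-linear time?
3. How much does additional running time buy?

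**Our Contributions:** We answer these questions with upper and lower bounds. Let $\tau$ be the required precision.

In Section 3 we strengthen the hardness theorem of [6]. For every fixed $\delta\in[0,1)$, it is NP-hard to tell whether a feasible expansion can gain about $n^{1-\varepsilon}$ positive samples or none at all. These instances have $\tau<1$. Relaxing the precision does not remove the difficulty: a loss of $2^{o(d)}$ is W[1]-hard in the parameter $d$. Under the Satisfiability Hypothesis, no algorithm achieves a loss of $2^{d/t}$ for all $t$ in time $2^{\mathrm{poly}(d)}n^{O(t^{1-\eta})}$.

In Section 4 we give an algorithm with loss $(1+1/t)^{2d}$ in both recall and precision. It takes $n^{1+t+o(1)}$ time for fixed $d$ and $t$, and $(2^dn)^{O(1+t)}$ time in general. It also yields a loss of $(1+\varepsilon)^d$ in time polynomial in both $n$ and $d$. Thus, assuming FPT ≠ W[1], every loss $c^d$ with $c>1$ is attainable in polynomial time, and no subexponential loss is.

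The algorithm rests on a geometric fact. For fixed $d$ and $t$, any $m$ points admit a family of $m^{1+t+o(1)}$ rectangles such that every rectangle contains a member holding a $(1+1/t)^{-2d}$ fraction of its points. Section 5 shows unconditionally that, for $d\ge 9(1+t)$, this fraction is optimal up to a constant factor in the exponent. Section 6 transfers the trade-off to the maximum bichromatic empty rectangle problem.

## 2 PRIOR WORK & LIMITATIONS

The reduction in [6] starts from the *maximum bichromatic empty rectangle* (MBER) problem, also called the maximum box problem. It asks for a rectangle with the most blue points and no red point. Eckstein et al. [9] proved it NP-hard. Backer and Keil [2] solve it in $O(n^d\log^{d-2}n)$ time for fixed $d\ge3$.

The closest lower bound is due to Giannopoulos, Knauer, Wahlström and Werner [11]. They show that MBER is W[1]-hard in $d$ and has no approximation scheme running in time $f(1/\varepsilon,d)n^{O(1)}$, unless FPT = W[1]. Their instances have optimum at most $d/2+1$, so a gap inherited through their reduction is at most linear in $d$.

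We reuse their planar selection gadget, and obtain an exponential gap by combining it with two familiar devices. One is the use of codes to create gaps, as in Lin's work on Clique [12]; our codes and their decoders are standard [18]. The other is to reward tuples of choices, as in graph products [5].

On the algorithmic side, Liu and Nediak [13] give a 2-approximation for MBER in the plane. In higher dimensions, the covering theorem of Bárány and Lehel [3] shows that boxes spanned by two points give a ratio doubly exponential in $d$. A range tree [4] of fan-out $n^{t/(2d)}$ gives a ratio of $O(d/t)^d$ for $t\le d$, in roughly $n^{1+t}$ time. We regard this as folklore, and it is the best general bound we know for a comparable running time. The approximation scheme of Aronov and Har-Peled [1], quoted in [11], has an exponent that grows linearly with $d$.

Our improvement is in the dependence on $d$: from $d^{O(d)}$ to $2^{O(d)}$ for constant $t$, and to $e^{2d/t}$ as $t$ grows. Families that approximate ranges from inside have been studied as *Mnets* [8, 16]. Our reweighting step is inspired by the "specialists" of Freund et al. [10].

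The Exponential Time Hypothesis was recently reported to be false (see [14, 15]), and we do not use it. We rely on FPT ≠ W[1] and on the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [17]. By [14, Theorem 2.4], SH is equivalent to the statement that, for every $\eta>0$, 3-SAT on $N$ variables cannot be solved in $O(2^{N^{1-\eta}})$ time.

## 3 HARDNESS OF GEOMETRIC EXPANSION

A *rectangle* is a product of $d$ intervals, which may be unbounded. A dataset consists of $n$ labeled samples in $\mathbb R^d$, with repetitions allowed. We write $\mathrm{pos}(B)$ and $\mathrm{neg}(B)$ for the numbers of positive and negative samples in $B$, and $\mathrm{pr}(B)=\mathrm{pos}(B)/(\mathrm{pos}(B)+\mathrm{neg}(B))$. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

**Optimal Expansion Problem.** We are given a dataset, a rectangle $\mathcal R$ containing a sample, and $\delta\ge0$. Put $\tau=(1-\delta)\mathrm{pr}(\mathcal R)$. An *expansion* is a rectangle $B\supseteq\mathcal R$, and it is *feasible* if $\mathrm{pr}(B)\ge\tau$. The goal is to attain OPT, the largest value of $\mathrm{pos}(B)$ over feasible expansions.

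If $\tau\le0$, the whole space is optimal, so we assume $\tau>0$. With $\theta=1/\tau-1$, feasibility means $\mathrm{neg}(B)\le\theta\,\mathrm{pos}(B)$. An expansion $B$ is an *$(\alpha,\beta)$-approximation* if

$$\mathrm{pos}(B)\ge \mathrm{OPT}/\alpha\qquad\text{and}\qquad \mathrm{pr}(B)\ge\tau/\beta .$$

In this section we fix rationals $\delta\in[0,1)$ and $\varepsilon\in(0,1/2]$, and a number $e\in\{0,1\}$. We consider only instances with $\mathrm{pr}(\mathcal R)=1/(1+e)$, so $\tau$ is a constant. For every $\delta$, the choice $e=1$ gives $\tau<1$.

Write $\bar\alpha=\max\{\alpha,n^{1-\varepsilon}\}$. An algorithm has *one-sided loss $\alpha$* if either of the following holds:

- it always returns an $(\alpha,\bar\alpha)$-approximation;
- $\tau<1$ and it always returns an $(\bar\alpha,\alpha)$-approximation.

In particular, an $(\alpha,\alpha)$-approximation algorithm has one-sided loss $\alpha$.

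**Theorem 1.**

*(a) If $\tau<1$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}>n^{1-\varepsilon}$.*

*(b) Let $f$ and $h\ge1$ be computable, with $h$ nondecreasing and unbounded. Unless FPT = W[1], no algorithm running in $f(d)n^{O(1)}$ time has one-sided loss $2^{d/h(d)}$.*

*(c) Let $C\ge1$ and $0<\eta<1$ be constants. Under SH, no algorithm that is also given an integer $t\in[d]$ has one-sided loss $2^{d/t}$ and runs in $2^{d^C}n^{O(t^{1-\eta})}$ time.*

**Intuition.** We encode a satisfying assignment by a code. A rectangle can select at most one value for each code symbol, and may leave symbols blank. If it leaves few blanks, it can be decoded to a satisfying assignment. If it leaves many, it covers an exponentially small fraction of the tuples of symbols, and these tuples are the positive samples.

**Constraint systems and codes.** A *$(k,L)$-system* $\Phi$ has variables $y_1,\dots,y_k\in\{0,1\}^L$ and a list of *forbidden patterns*. Each pattern assigns values to one, two or three variables. The system is satisfiable if some $y$ matches no pattern.

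A *$(K,M,q,\gamma)$-code* maps each $y$ to a word $\mathrm{Enc}(y)\in[M]^K$. For each $i\in[k]$, it specifies some nonempty subsets of $[K]$, of size at most $q$, as *decoding sets* for $i$. Each such set $S$ has a decoder $[M]^S\to\{0,1\}^L$. We require that:

- the decoder returns $y_i$ on $\mathrm{Enc}(y)|_S$;
- every $T\subseteq[K]$ with $|T|>(1-\gamma)K$ contains a decoding set for every $i$;
- decoding sets can be recognized, and decoders evaluated, in time polynomial in $K$ and $M$.

Let $c=8/(1-\tau)$ if $\tau<1$, and $c=2$ if $\tau=1$.

**Lemma 2.** *Let $\Phi$ be a $(k,L)$-system with a $(K,M,q,\gamma)$-code, where $M\ge2$, $r:=3q\le K$ and $1/K\le\gamma\le1/2$. Put*

$$\nu=(KM+1)^r,\qquad G=(1-\gamma)^{-r},$$

*and suppose that $\nu$ exceeds a constant depending only on $\tau$. In time polynomial in $\nu$ and $|\Phi|$, we can build two instances with $d=2K+1$ and $n=\nu^{O(1)}$ that have the following properties.*

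*(i) If $1\le\alpha\le G/c$, any algorithm with one-sided loss $\alpha$ decides $\Phi$ when run on the appropriate one of them.*

*(ii) If $\tau<1$, the second instance has $\mathrm{OPT}>n^{1-\varepsilon}$ when $\Phi$ is satisfiable, and $\mathrm{OPT}=1$ otherwise.*

*Proof.* A *partial word* is a map $\sigma$ from a subset of $[K]$ to $[M]$. There are at most $\nu$ partial words with at most $r$ entries. Call such a word *bad* if, for some forbidden pattern, its domain contains a decoding set for each variable of the pattern, and these sets decode to the values in the pattern. Bad words can be listed by brute force, since a domain has at most $2^r\le\nu$ subsets. Note also that $G\le2^r\le\nu$.

*Construction.* We use one extra feature, written first, and a pair of features for each $i\in[K]$. Let $v(\sigma)\in\mathbb R^{2K}$ have $i$-th pair $(\sigma(i),M+1-\sigma(i))$ if $\sigma(i)$ is defined, and $(0,0)$ otherwise.

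The integers $U\ge\nu$ and $W\ge U\nu^3$ are chosen later. Put $A=U\binom Kr$ and $\mathcal R=[-\frac12,\frac12]^d$. The samples are as follows.

- *Origin:* one positive and $e$ negative samples at $0$.
- *Rewards:* $U$ positive samples at $(1,v(\sigma))$, for each $\sigma$ with exactly $r$ entries.
- *Blockers:* $W$ negative samples at $(0,v(\sigma))$, for each bad $\sigma$. Also, for each $i\in[K]$ and $a\in[M-1]$, $W$ negative samples at the point whose $i$-th pair is $(a+1,M+1-a)$ and whose other coordinates are zero.
- *Toll:* $\lfloor\theta(A+1)\rfloor-e$ negative samples at $(1,0,\dots,0)$. This number is nonnegative because $\theta\ge e$.

Only the samples at the origin lie in $\mathcal R$. There are at most $U\nu$ rewards and at most $2\nu$ blocker locations. For large $\nu$ we therefore have $W\le n\le3\nu W$, and

$$\mathrm{pr}(B)\le 2U\nu/W\quad\text{whenever $B$ contains a blocker.}\tag{1}$$

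*Satisfiable systems.* Let $y$ satisfy $\Phi$, and let $B$ have corners $(-\frac12,\dots,-\frac12)$ and $(1,v(\mathrm{Enc}(y)))$. We have $v(\sigma)\le v(\mathrm{Enc}(y))$ exactly when $\sigma$ is a restriction of $\mathrm{Enc}(y)$, and no restriction is bad. A blocker of the second kind would require $a+1\le\mathrm{Enc}(y)_i\le a$. So $B$ contains no blocker, and it has $A+1$ positive and $\lfloor\theta(A+1)\rfloor$ negative samples. Hence

$$\mathrm{OPT}\ge A+1.\tag{2}$$

*Unsatisfiable systems.* Let $B$ be any rectangle that contains the origin and no blocker. Its nonnegative part is closed under decreasing a coordinate and under coordinatewise maxima.

Say that $B$ *selects* $(i,a)$ if it contains $(0,v(i\mapsto a))$. If it selected $(i,a)$ and $(i,a')$ with $a<a'$, it would contain the blocker with $i$-th pair $(a+1,M+1-a)$. The selected pairs therefore form a partial word $\sigma_B$. The rectangle contains $(0,v(\sigma))$ for every restriction $\sigma$ of $\sigma_B$, and every reward in $B$ comes from such a restriction.

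Suppose $\sigma_B$ had more than $(1-\gamma)K$ entries. Choose a decoding set inside its domain for each variable, and decode. The result matches a forbidden pattern, because $\Phi$ is unsatisfiable. Restricting $\sigma_B$ to the decoding sets of the at most three variables involved gives a bad word. Its blocker lies in $B$, a contradiction.

Hence $B$ contains at most $\binom{\lfloor(1-\gamma)K\rfloor}{r}\le\binom Kr/G$ reward locations. Since $A\ge U\ge G$,

$$\mathrm{pos}(B)\le1+A/G\le2A/G.\tag{3}$$

*First instance.* Take $U=\nu$ and $W=\nu^{\lceil4/\varepsilon\rceil}$. In both instances $\alpha\le\nu\le n^{1-\varepsilon}$, so $\bar\alpha=n^{1-\varepsilon}$. By (1), an expansion $B$ containing a blocker satisfies

$$n^{1-\varepsilon}\,\mathrm{pr}(B)\le6\nu^3W^{-\varepsilon}\le6/\nu<\tau .$$

So an $(\alpha,\bar\alpha)$-approximation contains no blocker. By (2), (3) and $\alpha\le G/2$, it has more than $2A/G$ positive samples exactly when $\Phi$ is satisfiable.

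*Second instance.* Let $\tau<1$, and take $U=\nu^{\lceil5/\varepsilon\rceil}$ and $W=U\nu^3$. Then

$$n^{1-\varepsilon}\le3\nu^4U^{1-\varepsilon}\le U.$$

If $\Phi$ is satisfiable, (2) gives $\mathrm{OPT}>n^{1-\varepsilon}$. Every $(\bar\alpha,\alpha)$-approximation then has more than one positive sample.

Suppose instead that $\Phi$ is unsatisfiable, and let $B$ be an expansion with $\mathrm{pos}(B)>1$. If $B$ contains a blocker, (1) gives $\mathrm{pr}(B)\le2/\nu^2<\tau/\nu$.

Otherwise (3) applies. Since $B$ contains a reward, it also contains the toll, so $\mathrm{neg}(B)>\theta(A+1)-1$. For large $\nu$, we have $\theta A(1-1/G)\ge\theta U/K\ge2$. Consequently $\mathrm{neg}(B)>\theta(1+A/G)\ge\theta\,\mathrm{pos}(B)$, and $B$ is infeasible. Moreover $\mathrm{neg}(B)\ge\theta A/2$, so

$$\mathrm{pr}(B)\le\frac{2A/G}{\theta A/2}=\frac{4\tau}{(1-\tau)G}<\frac{\tau}{G/c}.$$

In both cases $B$ is infeasible, which proves (ii). In both cases we also have $\mathrm{pr}(B)<\tau/\alpha$ whenever $\alpha\le G/c$. So an $(\bar\alpha,\alpha)$-approximation has more than one positive sample exactly when $\Phi$ is satisfiable, which completes (i). □

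*Proof of Theorem 1.* We apply Lemma 2 with three different codes.

(a) A 3-CNF formula on $N$ variables is an $(N,1)$-system. The identity map is an $(N,2,1,1/N)$-code, and $\nu=(2N+1)^3$. Apply Lemma 2(ii).

(b) The $k$-Clique problem is W[1]-hard [7]. For $k\ge2$ and a graph on $N$ vertices, it is a $(k,L)$-system with $L=\lceil\log N\rceil$: we forbid unused vertex names, and pairs of equal or nonadjacent vertices.

Let $J$ be an even positive integer, and let $M=2^{\lceil2L/J\rceil+\lceil\log J\rceil}$. View each $y_i$ as a polynomial of degree less than $J/2$ over $\mathbb F_M$, and list its values at $J$ fixed field elements. Any $J/2$ of these values form a decoding set. A set that misses fewer than $J/2$ of the $kJ$ positions contains a decoding set for every $i$. This is therefore a $(kJ,M,J/2,1/(2k))$-code, and

$$d\le3kJ,\qquad G\ge\exp\!\big(3J/(4k)\big)\ge2^{J/k},\qquad \nu\le(8kJ^2)^{3J/2}\,2^{3L}.$$

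Compute from $k$ a value of $J$ such that $h(2kJ+1)\ge6k^2$, $2^{J/(2k)}\ge c$, and $\nu$ is large enough for the lemma. Then

$$2^{d/h(d)}\le2^{J/(2k)}\le G/c.$$

The dimension depends only on $k$, and $\nu$ is at most $N^3$ times a computable function of $k$. By Lemma 2(i), the algorithm would put $k$-Clique in FPT.

(c) Take a 3-CNF formula on $N$ variables, with $N$ large. Split its variables into $k=\lceil N^{1/(2C)}\rceil$ blocks of $L=\lceil N/k\rceil$ bits, padding if necessary. Each clause gives at most $2^{3L}$ forbidden patterns.

Let $Q$ be the least power of two with $Q\ge4\sqrt k$. Fix $X\subset\mathbb F_Q$ of size $Q/4$, and distinct points $x_1,\dots,x_k\in X^2$. View $y_i$ as a vector of $\lambda=\lceil L/\log Q\rceil$ field elements.

Let $g$ be the vector of $\lambda$ bivariate polynomials, of degree less than $Q/4$ in each variable, that equals $y_i$ at $x_i$ and vanishes on the rest of $X^2$. The codeword lists $g$ on $\mathbb F_Q^2$. Thus $K=Q^2$ and $M=Q^\lambda\le Q2^L$.

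On a line, $g$ has degree less than $Q/2$. Any $Q/2$ points of a line through $x_i$ therefore form a decoding set for $i$. Suppose fewer than $Q^2/4$ positions are missing. The $Q+1$ lines through $x_i$ are disjoint apart from $x_i$, so one of them misses fewer than $Q/4$ of its other $Q-1$ points. That line contains a decoding set. We have obtained a $(Q^2,M,Q/2,1/4)$-code.

Here $d\le3Q^2$ and $G=(4/3)^{3Q/2}\ge2^{Q/2}$. Taking $t=12Q$ gives $2^{d/t}\le2^{Q/4}\le G/c$. Also,

$$\log\nu=O\big(Q(L+\log Q)\big)=O(N/\sqrt k).$$

By Lemma 2(i), we can decide the formula in a running time whose logarithm is

$$O\big(k^C+k^{(1-\eta)/2}\,N/\sqrt k\big)=O\big(N^{1-\eta/(4C)}\big).$$

This contradicts SH. □

We remark that (c) concerns a single algorithm that handles all $d$ and $t$. Its hard instances have $t=\Theta(\sqrt d)$.

## 4 GEOMETRIC EXPANSION WITH GUARANTEES

We now turn to the upper bound. Coordinates are compared at unit cost, and $t>0$ is rational.

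**Theorem 3.** *Let $\alpha=(1+1/t)^{2d}$. A deterministic algorithm finds an $(\alpha,\alpha)$-approximation for the optimal expansion problem, and an $(\alpha,1)$-approximation when $\tau=1$. It runs in $n^{1+t+o(1)}$ time for fixed $d$ and $t$. It can also be run in $(2^dn)^{O(1+t)}$ time for all $d$ and $t$, with an absolute constant in the exponent.*

Let $P$ be a multiset of $m\ge1$ points. A family $\mathcal F$ of rectangles is *$\alpha$-inner* for $P$ if every rectangle $B$ that meets $P$ contains some $B'\in\mathcal F$ with $|B'\cap P|\ge|B\cap P|/\alpha$. Theorem 3 will follow from the next result.

**Theorem 4.** *Every multiset of $m$ points in $\mathbb R^d$ has a $(1+1/t)^{2d}$-inner family that can be listed in $m^{1+t+o(1)}$ time for fixed $d$ and $t$. For all $d$ and $t$, such a family can be listed in $(2^dm)^{O(1+t)}$ time.*

**Intuition.** We guess the sides of the unknown rectangle one at a time, rounding inward to quantiles of the points. A point close to a side survives only if that side is guessed at a fine resolution, which is expensive.

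After each guess, we increase the weights of the survivors near the cut, so that later quantiles are finer around them. The total weight grows slowly, so no point can be expensive on many sides. The total cost of keeping any one point is about $\log m$ bits, rather than $\log m$ bits per side.

**Rank space.** Put $D=2d$ and map each point $x$ to $(x_1,-x_1,\dots,x_d,-x_d)$. Replace each coordinate by its rank in $[m]$, breaking ties by index, and write $p_j$ for the $j$-th rank of $p$.

For $a\in[m]^D$, let $P(a)$ be the set of points with $p_j\le a_j$ for all $j$. Let $\mathrm{Box}(a)$ be the rectangle in which the $j$-th mapped coordinate is at most the value of rank $a_j$, for all $j$. It contains $P(a)$.

Given a rectangle $B$ that meets $P$, let $z_j$ be the largest $j$-th rank in $B\cap P$. Then $B\cap P\subseteq P(z)$, and $\mathrm{Box}(z)$ is the bounding box of $B\cap P$. Hence $\mathrm{Box}(a)\subseteq B$ for all $a\le z$. It suffices to produce, for every such $z$, a vector $a\le z$ with $|P(a)|\ge|P(z)|/\alpha$.

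**The search.** Let $s\ge1$ be an integer, and set

$$b=2^{s+1},\qquad\Lambda=\lfloor(\log m+D)/s\rfloor,\qquad E=\lfloor t\Lambda\rfloor.$$

The search maintains nonnegative integer weights $w(p)$, with total $W$. A point is *live* if its weight is positive. While coordinate $j$ is processed, $w[u,v]$ denotes the weight of the points with $u\le p_j\le v$.

For a live point $p$ and $u\ge p_j$, let $\kappa(p,u)$ be the largest integer $\kappa\ge0$ such that

$$w[p_j,u]\le Wb^{-\kappa}.$$

This is well defined because $1\le w[p_j,u]\le W$. Algorithm 1 is started with $j=1$, all weights equal to 1, and budget $H=\Lambda+E$. The weight it removes never includes the live point at the cut, so $W$ stays positive.

**Algorithm 1** Grow($j,w,H$)

```
1: if j = D+1 then output Box(a_1, ..., a_D) and return
2: W ← total weight
3: for ℓ ∈ {0, ..., H} do
4:     for i ∈ {1, ..., b^(ℓ+1)} do
5:         a_j ← least u with w[1,u] ≥ i·W / b^(ℓ+1)
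6:         w'(p) ← 2^(s·κ(p,a_j)) · w(p)  if p is live and p_j ≤ a_j
           w'(p) ← 0                      otherwise
7:         Grow(j+1, w', H−ℓ)
```

We call $\ell$ the *level* of a step. The next lemma does not depend on the budget.

**Lemma 5.** *Consider any sequence of at most $D$ steps of the form given in lines 5–6, starting from unit weights. If $p$ is live at the end, then its values $\kappa(p,a_j)$ in these steps sum to at most $\Lambda$.*

*Proof.* In one step, the surviving points with $\kappa(p,a_j)\ge\kappa$ have total old weight at most $Wb^{-\kappa}$. To see this, apply the definition of $\kappa(p,a_j)$ to the one with the smallest $j$-th rank. The new total weight is therefore at most

$$\sum_{\kappa\ge0}2^{s\kappa}\,Wb^{-\kappa}=2W.$$

So the total weight never exceeds $2^Dm$. A live point has weight $2^{s\sum_j\kappa(p,a_j)}$, and the claim follows. □

*Proof of Theorem 4.* We bound the ratio first, and then the size and the running time.

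*Descents.* Fix $z$. Each vector $(\ell_1,\dots,\ell_D)$ of nonnegative integers defines a *descent* as follows. In step $j$, use level $\ell_j$ and

$$i=\big\lfloor b^{\ell_j+1}\,w[1,z_j]/W\big\rfloor ,$$

and abort if $i=0$. If $i\ge1$, line 5 gives

$$a_j\le z_j\qquad\text{and}\qquad w[a_j+1,z_j]<Wb^{-\ell_j-1}.\tag{4}$$

A descent that does not abort, and has $\sum_j\ell_j\le\Lambda+E$, is a branch of Algorithm 1. It ends with a vector $a\le z$, and its final live points are exactly $P(a)$.

Suppose that $p\in P(z)$ is live before step $j$ and that $\ell_j\ge\kappa(p,z_j)$. By the maximality in the definition of $\kappa$, we have $w[p_j,z_j]>Wb^{-\ell_j-1}$. Hence $i\ge1$, and (4) forces $p_j\le a_j$. So $p$ survives the step. Since $a_j\le z_j$, we also have $\kappa(p,a_j)\ge\kappa(p,z_j)$.

*Counting.* Fix $p\in P(z)$. Given nonnegative integers $e_1,\dots,e_D$ with sum at most $E$, build a descent by choosing

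$$\ell_j=\kappa(p,z_j)+e_j,$$

where $\kappa$ is computed from the weights reached after the first $j-1$ steps. The point $p$ survives every step. By Lemma 5,

$$\sum_j\ell_j\le\sum_j\kappa(p,a_j)+E\le\Lambda+E.$$

The map from $(e_j)$ to $(\ell_j)$ is injective. Indeed, $\ell_1,\dots,\ell_{j-1}$ determine the weights before step $j$, and then $\ell_j$ determines $e_j$.

Thus $p$ survives in at least $\binom{E+D}{D}$ of the $\binom{\Lambda+E+D}{D}$ descents with level sum at most $\Lambda+E$. Since $E+1>t\Lambda$, the ratio of these two numbers is

$$\prod_{i=1}^D\frac{E+i}{\Lambda+E+i}\ \ge\ \Big(\frac t{1+t}\Big)^{D}.$$

This holds for every $p\in P(z)$. By averaging, some descent keeps at least this fraction of $P(z)$. The output is therefore $(1+1/t)^{2d}$-inner.

*Size.* Let $H=\Lambda+E\le(1+t)(\log m+D)/s$. At any depth there are at most $2^{H+D}$ sequences of levels, and each accounts for at most $b^{H+D}$ calls. The number of calls at that depth is at most

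$$2^{(s+2)(H+D)}\le(2^Dm)^{(1+t)(1+2/s)}\,2^{(s+2)D}.\tag{5}$$

For $s=1$ this is $(2^dm)^{O(1+t)}$, and storing the weights explicitly gives the general time bound. For fixed $d$ and $t$, we take $s=1+\lfloor\sqrt{\log m}\rfloor$, which makes (5) equal to $m^{1+t}2^{O(\sqrt{\log m})}$.

*Implementation for fixed $d$ and $t$.* It remains to spend only polylogarithmic time per call. We store the weights after $j$ steps implicitly, as

$$w(p)=\varphi_1(p_1)\cdots\varphi_j(p_j).$$

Here $\varphi_i(u)=0$ for $u>a_i$. For $u\le a_i$, we set $\varphi_i(u)=2^{s\kappa}$, where $\kappa$ is the largest integer in $\{0,\dots,\Lambda\}$ with $w[u,a_i]\le Wb^{-\kappa}$, measured with the weights before step $i$. By Lemma 5, the cap $\Lambda$ does not affect any live point.

Each $\varphi_i$ is monotone on $[1,a_i]$ and takes at most $\Lambda+1$ values there. So $w$ is constant on each of at most $(\Lambda+1)^j$ disjoint boxes in rank space, and zero elsewhere. Any value $w[u,v]$ is then a weighted sum of that many orthogonal range counts.

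A range tree [4] answers each count in $\log^{O(1)}m$ time, after $m\log^{O(1)}m$ preprocessing. The cut in line 5 and the breakpoints of the next function $\varphi_{j+1}$ are found by binary search. All integers involved have $O(\log m)$ bits. The total time is $m^{1+t+o(1)}$. □

*Proof of Theorem 3.* Apply Theorem 4 to the positive samples. For each member $B'$ of the family, form the smallest rectangle $\hat B$ that contains $B'\cup\mathcal R$. Among the candidates with

$$\mathrm{neg}(\hat B)\le\alpha\theta\,\mathrm{pos}(\hat B),\tag{6}$$

return one with the most positive samples. The counts are obtained from range trees for fixed $d$, and by scanning in general.

An optimal expansion $\mathcal R^\star$ contains a member $B'$ with $\mathrm{pos}(B')\ge\mathrm{OPT}/\alpha$. The corresponding $\hat B$ lies inside $\mathcal R^\star$, so

$$\mathrm{neg}(\hat B)\le\mathrm{neg}(\mathcal R^\star)\le\theta\,\mathrm{OPT}\le\alpha\theta\,\mathrm{pos}(\hat B).$$

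This candidate passes (6), so the output has at least $\mathrm{OPT}/\alpha$ positive samples. By (6), its precision is at least $1/(1+\alpha\theta)\ge\tau/\alpha$. If $\tau=1$, then $\theta=0$ and its precision is 1. □

We remark that the family depends only on the positive samples. It can be shared by all leaves of a tree and all values of $\delta$.

**Setting the parameter.** Running Theorem 3 with parameter $3t$ gives a loss of at most $\exp(2d/(3t))\le2^{d/t}$. For $t\in[d]$ this takes $2^{O(d^2)}n^{O(t)}$ time, which is the bound that Theorem 1(c) shows to be nearly optimal. The next corollary is the counterpart of Theorem 1(b).

**Corollary 6.** *For $0<\varepsilon\le1$, Theorem 3 holds with $\alpha=(1+\varepsilon)^d$ and running time $O(dn)+n^{O(1/\varepsilon^2)}$.*

*Proof.* If $(1+\varepsilon)^d\ge n$, return $\mathcal R$, which is feasible and contains a positive sample. Otherwise $2^d\le n^{1/\varepsilon}$, because $\log(1+\varepsilon)\ge\varepsilon$. Apply Theorem 3 with $t=\lceil4/\varepsilon\rceil$, for which $(1+1/t)^2\le1+\varepsilon$. □

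## 5 LIMITS OF INNER FAMILIES

The following bound requires no complexity assumption.

**Theorem 7.** *Fix $d\ge2$, $t>0$ and $\alpha$, and put $K=\lfloor d/2\rfloor$. If every set of $m$ points in $\mathbb R^d$ has an $\alpha$-inner family of size $m^{1+t+o(1)}$, then*

$$\alpha\ge\max\big\{t^{1-K},\ 2^{K/(2+2t)-1}\big\}.$$

*In particular, $\alpha\ge(1+1/t)^{\Omega(d)}$ whenever $d\ge9(1+t)$.*

*Proof.* Represent a prefix of an $L$-bit integer by the pair $(u,-v)$, where $[u,v]$ is the range of its completions. A $K$-tuple of prefixes gives a point of $\mathbb R^{2K}$, to which we append a zero if $d$ is odd. Its *type* is the vector of prefix lengths. For a set $\mathcal T$ of types, let $P$ consist of all points whose type lies in $\mathcal T$.

For a tuple $y$ of $K$ integers of $L$ bits, define

$$B_y=\{x: x_{2i-1}\le y_i\text{ and }x_{2i}\le-y_i\text{ for all }i\in[K]\}.$$

This rectangle contains exactly the tuples of prefixes of $y$. It therefore has $|\mathcal T|$ points, one of each type.

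Let $\mathcal F$ be an inner family, and discard the members that contain no point. For a member $B$, let $\mu_i(B)$ be the greatest length of an $i$-th prefix among its points. Then $B\subseteq B_y$ for at most a $2^{-\sum_i\mu_i(B)}$ fraction of all $y$.

So if $|\mathcal F|<2^\lambda$, there is a $y$ such that every member inside $B_y$ has $\sum_i\mu_i(B)<\lambda$. Such a member has at most one point of each type $\ell\le\mu(B)$, and no other points. We apply this observation twice, letting $L\to\infty$.

First, let $\mathcal T$ consist of all types with sum $L$. Then $|\mathcal T|=\binom{L+K-1}{K-1}$ and $m=2^{L+o(L)}$. For any $t'>t$ we may take $\lambda=(1+t')L$. The differences $\mu(B)-\ell$ are nonnegative vectors with a common sum less than $t'L$. So a member inside $B_y$ has at most $\binom{\lfloor t'L\rfloor+K-1}{K-1}$ points. In the limit this gives $\alpha\ge(t')^{1-K}$, and we let $t'$ tend to $t$.

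Second, let $r$ be the largest integer less than $K/(2+2t)$. If $r=0$, the second bound is trivial. Otherwise, let $\mathcal T$ consist of the types with $r$ entries equal to $L$ and the others zero. Then $m=\binom Kr2^{rL}$, and we may take $\lambda=KL/2$. Fewer than $K/2$ entries of $\mu(B)$ are nonzero, so a member inside $B_y$ has at most $\binom{\lfloor K/2\rfloor}{r}\le2^{-r}\binom Kr$ points. Hence $\alpha\ge2^r\ge2^{K/(2+2t)-1}$.

For the last assertion, note that $d\ge9(1+t)$ gives $K\ge4(1+t)$. If $t\le1/2$, use the first bound and $1/t\ge\sqrt{1+1/t}$. If $t>1/2$, the second bound is at least $2^{K/(4+4t)}$, and $\log(1+1/t)=O(1/(1+t))$. □

## 6 MAXIMUM BICHROMATIC EMPTY RECTANGLE

In MBER there is no starting rectangle, and no red point may be covered. The same trade-off holds for ordinary approximation ratios.

**Corollary 8.** *MBER can be approximated within $(1+1/t)^{2d}$ in the time bounds of Theorem 3. Under the respective assumptions of Theorem 1(b) and (c), it cannot be approximated within the ratios and running times stated there.*

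*Proof.* For the algorithm, build an inner family for the blue points, and return the best member that contains no red point.

For hardness, use the locations in the proof of Lemma 2, without multiplicities. Put a blue point at each reward location $p$. Put a red point at the coordinatewise maximum $p\vee x$, for each reward location $p$ and each blocker location $x$. There are $O(\nu^2)$ points.

If $\Phi$ is satisfiable, the rectangle used for (2) has $\binom Kr$ blue points. It has no red point, because it would then also contain a blocker.

Suppose $\Phi$ is unsatisfiable. Let $B$ contain a blue point $p$ and no red point, and let $z\in B$ be the coordinatewise maximum of its blue points. If some blocker satisfied $x\le z$, then $p\le p\vee x\le z$ would place a red point in $B$. So the rectangle with corners $0$ and $z$ contains no blocker. By the argument for (3), $B$ has at most $\binom Kr/G$ blue points.

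A ratio of $G/2$ therefore decides $\Phi$. The parameter choices in the proofs of Theorem 1(b) and (c) apply unchanged. □

## 7 CONCLUSION

Assuming FPT ≠ W[1], the loss that a polynomial-time algorithm must accept in the optimal expansion problem is exponential in the number of features, and every base greater than 1 is attainable. For fixed $d$ and $t$, a loss of $(1+1/t)^{2d}$ takes $n^{1+t+o(1)}$ time. When $\tau<1$, our algorithm relaxes the precision threshold, and Theorem 1 shows that some relaxation is unavoidable.

We have not determined the best constant in the exponent of the loss, and the bound under SH leaves a factor of $t^{o(1)}$ in the exponent of the running time. The $n^{o(1)}$ factor in our algorithm also grows quickly with $d$, and we make no claim about practical speed. It would be interesting to learn whether reweighted quantiles improve the heuristics of [6] on real data.
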